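# Beyond Two Classes: On the Universality of Accuracy on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on one data source tend to fall on a single line when their accuracies on two test sets are plotted in probit scale. Nguyen, Ilharco, Wortsman, Oh and Schmidt stated a universality theorem for this line with two classes, and left more classes open. We prove a universality theorem for $K$ classes. The line passes through the accuracy of random guessing, and its slope does not depend on the sample size or the training algorithm. The theorem applies to each trained model individually. It allows non-Gaussian noise, groups of confusable classes, and many more classes than dimensions. Its error is $O(1/\sqrt{\log K})$ plus a term that vanishes in high dimension, and this order is optimal. For nearly orthogonal classes, a slightly weaker bound holds for all accuracies between $1/K$ and $1-1/K$, including for regularized softmax regression. The line breaks down at polynomially smaller error rates. Finally, we show that both claims of the binary theorem need correction, and we prove a sharp version that is uniform in the sample size.

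## 1 Introduction

Effective robustness compares training sets through the linear trends that they induce between two test accuracies [1, 2]. The comparison is meaningful only if the trend is a property of the training distribution, and not of the sample size or the algorithm.

The main theorem of Nguyen et al. [1] supports this practice in a binary model. The training distribution has mean $\theta$, and two test distributions have means $\theta_j$ and signal-to-noise ratios $\rho_j^2$. For a noisy unbiased estimate of $\theta$ from $n$ samples in dimension $d$, the theorem asserts that

$$\Phi^{-1}(\mathrm{Acc}_2)=\frac{\rho_2\cos(\theta_2,\theta)}{\rho_1\cos(\theta_1,\theta)}\,\Phi^{-1}(\mathrm{Acc}_1)+O\Big(\frac{e^{cn/d}}{\sqrt n}\Big).\tag{1}$$

The explanation is that a binary prediction depends on one nearly Gaussian margin. The experiments, however, involve up to a thousand classes. There the margin is a minimum over all competing classes, and it is not Gaussian even for Gaussian data. We ask three questions. (i) Does the probit line hold with many classes? (ii) How precisely, and over which range of accuracies? (iii) Does it hold for classifiers obtained by minimizing a loss?

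Theorem 1 answers the first question, and Theorems 2 and 3 answer the second. Proposition 1 answers the third for every equivariant Lipschitz algorithm that is sufficiently stable. Theorem 4 returns to two classes. It removes the exponential factor from (1) and gives a necessary and sufficient condition for the line, which is missing from [1].

**Paper outline.** Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Background & Related Work

**Linear trends.** Miller et al. [2] proved a probit line for binary Gaussian data under a random shift of the mean. Mania and Sra [3] derived approximate trends from an assumption that models make similar predictions. Tripuraneni et al. [4] and LeJeune et al. [5] obtained exact asymptotic relations under covariate shift, for regression and, in [5], binary classification. Salaudeen et al. [6] related the binary line to spurious correlations. To our knowledge, no earlier work derives the probit line for trained classifiers with more than two classes.

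**Many classes.** Let $G_0,G_1,\dots$ be independent standard Gaussians, and put

$$M=\max_{1\le k\le K-1}G_k,\qquad F_K(m)=\mathbb P(m+G_0>M).$$

The function $F_K$ is classical. It is the success probability of orthogonal signaling, whose error exponent changes form at a critical rate [7]. That change underlies Theorem 3(c). Numerical approximations to $F_K$, including probit-linear ones, have long been used in psychophysics [8, 9]. For fixed $K$, Zheng and Benjamini [10] obtained $F_K$ as a universal limit of Bayes accuracy, and Thrampoulidis et al. [11] computed the limiting accuracy of linear classifiers on Gaussian mixtures. Avidan et al. [12] give replica calculations for related prototype models. Our contribution is to control trained classifiers on two test distributions in probit scale, uniformly in $K$ and down to chance accuracy.

**Two classes.** The correct binary limit for Gaussian noise is known; see, for example, [13]. Mai and Liao [14] showed that Gaussian universality of in-distribution error fails when informative factors are non-Gaussian. Theorem 4(b) is the corresponding statement for the line.

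**Techniques.** Lemma 1 adapts the conditional union bound and the hypothesis-testing converse from channel coding [15]. Our condition on confusable classes is in the spirit of Berman's condition for Gaussian maxima [16]. The comparison with equicorrelated Gaussians in Lemma 2 was used by Wu and Sahai [17]. Smoothing a maximum by a softmax is standard in high-dimensional central limit theorems [18], and relative-error versions of those theorems appear in [19, 20]. Lemma 3 gives a direct proof of the version we need.

## 3 Setup

Let $K,d\ge2$. Write $q=\Phi^{-1}$, $\bar\Phi=1-\Phi$, $L=\log(Kd)$ and

$$b=q(1-1/K).$$

Random guessing has probit accuracy $-b$, and $b\sim\sqrt{2\log K}$ as $K\to\infty$. Fix $B\ge2$. A *noise vector* has independent entries with mean zero, variance one and $\mathbb E\exp(\zeta_i^2/B^2)\le2$.

**Data.** The training distribution has unit class directions $u_1,\dots,u_K\in\mathbb R^d$.

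**Assumption 1 (Data distribution).** Under test distribution $j\in\{1,2\}$, the label $Y$ is uniform on the $K$ classes and $X=\mu_{j,Y}+\zeta$. Here $\|\mu_{j,k}\|\le\rho_*$, and given $Y$, $\zeta$ is a noise vector whose law may depend on $j$ and $Y$.

There are numbers $a_1,a_2>0$, $\eta\ge0$, $r\in[0,1)$, and a graph on the classes with maximum degree at most $K^{(1-r)^2/4}$. Its edges are called *confusable pairs*. For all $k\ne l$ and both $j$:

- if $k,l$ are not confusable, then $|\langle u_k,u_l\rangle|\le\eta$ and $|\langle u_k-u_l,\mu_{j,k}\rangle-a_j|\le\eta a_j$;
- if they are confusable, then $|\langle u_k,u_l\rangle|\le r$ and $\langle u_k-u_l,\mu_{j,k}\rangle\ge(1-r)a_j$.

The number $a_j$ plays the role of $\rho_j\cos(\theta_j,\theta)$ in (1). Confusable pairs model related classes, such as breeds of dog.

**Model.** A classifier $W=(w_1,\dots,w_K)$ predicts $\arg\max_k\langle w_k,x\rangle$. Ties count as errors. Predictions do not change if we rescale $W$ by a positive number or add one vector to all its columns.

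**Assumption 2 (Trained model).** After these two operations, there are $\kappa\in[-1,1]$ and $\sigma>0$ such that, for all $k,l$,

$$\big|\langle w_k,w_l\rangle-\kappa^2\langle u_k,u_l\rangle-(1-\kappa^2)\mathbf 1\{k=l\}\big|\le\sigma,\qquad|\langle w_k-\kappa u_k,x\rangle|\le\sigma\|x\|,$$

whenever $x$ is a test mean or a coordinate vector.

The parameter $\kappa$ measures how well the model has been trained. Part (a) of the next proposition is the $K$-class form of the model assumed in [1]. Parts (b) and (c) derive Assumption 2 from the training procedure itself.

**Proposition 1.** *In each case below, Assumption 2 holds with probability at least $1-1/(Kd)$, provided the stated $\sigma$ is at most one. The constant $C$ depends only on $B$.*

*(a) Let $w_k=u_k+\xi z_k/(\rho\sqrt n)$, where the $z_k$ are independent noise vectors. Then one can take*

$$\kappa=\Big(1+\frac{\xi^2d}{\rho^2n}\Big)^{-1/2},\qquad\sigma=C\sqrt{L/d}.\tag{2}$$

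*(b) Let the $u_k$ be orthonormal, and draw $n$ training samples from each $\mathcal N(\rho u_k,I)$. Let $W$ be any function of the data that commutes with orthogonal maps of $\mathbb R^d$ and with relabelings of the classes. Suppose it has Lipschitz constant $\mathrm{Lip}$ in Frobenius norm, and $R^2:=\frac12\mathbb E\|w_1-w_2\|^2>0$. Then one can take $\sigma=C\sqrt L\,(\mathrm{Lip}/R+d^{-1/2})$.*

*(c) With the data of (b), let $W$ minimize the average cross-entropy plus $\frac\lambda2\|W\|_F^2$, where $\lambda>0$. Then one can take*

$$\sigma=C\Big(1+\frac S\lambda\Big)L\sqrt{\frac Kd},\qquad S=1+\frac{\rho^2}K+\frac d{nK}.$$

**Evaluation.** Let $\mathrm{Acc}_j$ be the accuracy of the fixed classifier $W$ on test distribution $j$. Put $s=a_2/a_1$ and

$$\mathrm{Gap}=\big[q(\mathrm{Acc}_2)-q(1/K)\big]-s\big[q(\mathrm{Acc}_1)-q(1/K)\big].$$

This is the signed vertical distance from the line of slope $s$ through the chance point. The finite-dimensional error is

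$$\Delta=(\eta+\sigma)\sqrt{\log K}+\sigma\rho_*+\delta,\qquad\delta=\Big[L^3\Big(\sum_{i=1}^d\max_k|u_{k,i}|^3+d\sigma^3\Big)\Big]^{1/4}.\tag{3}$$

When the test noise is Gaussian, we set $\delta=0$ instead.

## 4 Analysis under Multiclass Classification Models

### 4.1 Universality of Accuracy on the Line for Many Classes

**Theorem 1 (Universality of accuracy on the line).** *There are $C,c>0$, depending only on $B$ and $r$, with the following property. Suppose Assumptions 1 and 2 hold with $\kappa\ge0$, $K\ge C$ and $\Delta\le c$. If both accuracies are at most $1-K^{-c}$, then*

$$\big|q(\mathrm{Acc}_j)-q(1/K)-\kappa a_j\big|\le C\Big(\frac1{\sqrt{\log K}}+\Delta\Big),\qquad j=1,2.\tag{4}$$

*Consequently,*

$$|\mathrm{Gap}|\le C(1+s)\Big(\frac1{\sqrt{\log K}}+\Delta\Big).$$

The proof is in Appendix A.4. Up to the stated error, the sample size and the algorithm enter only through $\kappa$, which moves the model along the line.

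*Remark 1. Size of the error.* Let $u_k$ and $u'_{j,k}$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. For fixed $c_j\in(0,1]$, let

$$\mu_{j,k}=\rho_j\big(c_ju_k+(1-c_j^2)^{1/2}u'_{j,k}\big).$$

By Hoeffding's inequality, Assumption 1 holds with high probability with $a_j=\rho_jc_j$ and $\eta=O(\sqrt{L/d})$. So the slope is the one in (1). For the model of Proposition 1(a),

$$\Delta=O\big((L^9/d)^{1/8}+\rho_*\sqrt{L/d}\big)$$

uniformly in $n$ and $\xi$. This permits $\log K=o(d^{1/9})$, and Gaussian test noise permits $\log K=o(\sqrt d)$.

*Remark 2. Why the probit?* The best wrong score concentrates near $b$. The correct score is nearly Gaussian with mean $\kappa a_j$ and variance one. Hence the accuracy is close to $\Phi(\kappa a_j-b)$. The line has intercept $(s-1)b$, which a binary model cannot produce.

### 4.2 A Universal Curve for Every Number of Classes

Put $\Psi_K=q\circ F_K$. In particular $\Psi_2(m)=m/\sqrt2$.

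**Theorem 2.** *Fix $A\ge4$. There are $C,c>0$, depending only on $A$ and $B$, such that the following holds under Assumptions 1 and 2 when there are no confusable pairs and $\Delta\le c$.*

*(a) For every $K\ge2$, if $|\kappa a_j|\le A\sqrt{\log K}$, then $|q(\mathrm{Acc}_j)-\Psi_K(\kappa a_j)|\le C\Delta$.*

*(b) If $K\ge C$ and both accuracies lie in $[1/K,\,1-1/K]$, then*

$$|\mathrm{Gap}|\le C(1+s)\Big(\frac{\log\log K}{\sqrt{\log K}}+\Delta\Big).$$

The proof is in Appendix A.5. Proposition 1(c) makes the theorem applicable to softmax regression. For example, take Gaussian test noise, $\eta=0$, bounded $S/\lambda$ and $\rho_*=O(\sqrt{\log K})$. Then $\Delta\to0$ whenever $K=o(d/\log^3d)$.

### 4.3 The Rate and the Range Are Sharp

Take orthonormal $u_k$, test means $\mu_{j,k}=a_ju_k$, Gaussian noise, and the model of Proposition 1(a). Let $d,n\to\infty$ with $K$ and $\kappa$ fixed. By Theorem 2(a), $\mathrm{Gap}$ converges in probability to $\mathrm{gap}_K(\kappa a_1)$, where

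$$\mathrm{gap}_K(m)=\Psi_K(sm)+b-s\big(\Psi_K(m)+b\big).$$

For $0\le x<2$, put $\psi(x)=\log\Gamma(2-x)/(1-x)$, extended continuously to $x=1$.

**Theorem 3.** *Fix $0<s<1$.*

*(a) For every $K\ge3$ and $m>0$, $\mathrm{gap}_K(m)>0$.*

*(b) For fixed $0<x<2$, $\ b\cdot\mathrm{gap}_K(xb)\to\psi(sx)-s\psi(x)>0$ as $K\to\infty$.*

*(c) For fixed $x>2$, $\ 1-F_K(xb)=K^{1-x^2/2+o(1)}$, and $\mathrm{gap}_K(xb)/b$ tends to a positive limit.*

The proof is in Appendix A.6. By (a), the line is exact only for two classes. By (b), the term $1/\sqrt{\log K}$ in Theorem 1 cannot be improved. By (c), the endpoint $1-1/K$ in Theorem 2(b) cannot be replaced by $1-K^{-1-\epsilon}$ for any $\epsilon>0$.

### 4.4 Binary Classification Revisited

**Assumption 3 (The binary model of [1]).** The classifier is $\mathrm{sign}\langle\hat\theta,x\rangle$, where $\hat\theta=\theta+\xi\|\theta\|z/(\rho\sqrt n)$. Test points are $X=Y\theta_j+\|\theta_j\|\zeta/\rho_j$, with $Y=\pm1$ uniform and $\rho_j\le\rho_*$. The entries of $z$ and $\zeta$ are independent, with mean zero, variance one and third absolute moment at most $B$. The entries of $\zeta$ outside a set $J$ are Gaussian. The set $J$ may contain all coordinates.

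As in the proof in [1], the accuracy $\overline{\mathrm{Acc}}_j$ is also averaged over $z$. Let $u=\theta/\|\theta\|$, $a_j=\rho_j\cos(\theta_j,\theta)$ with $a_1\neq 0$, and $\kappa$ be as in (2). Here $\mathrm{Gap}=q(\overline{\mathrm{Acc}}_2)-s\,q(\overline{\mathrm{Acc}}_1)$.

**Theorem 4.** *Under Assumption 3, put $\Delta_2=\kappa^3\sum_{i\in J}|u_i|^3+d^{-1/2}$.*

*(a) There are $C,c>0$, depending only on $B$ and $\rho_*$, such that for all $n$ and $\xi$ with $\Delta_2\le c$,*

$$|q(\overline{\mathrm{Acc}}_j)-\kappa a_j|\le C\Delta_2,\qquad|\mathrm{Gap}|\le C(1+|s|)\Delta_2.$$

*(b) Fix $\rho,\xi>0$ and a sequence of pairs $(\theta,J)$, and let $n/d\to\alpha^2\in(0,\infty)$. Then $\mathrm{Gap}\to0$ for all admissible noise laws and test distributions with $|a_1|$ bounded away from zero if and only if $\max_{i\in J}|u_i|\to0$.*

*(c) For $u=d^{-1/2}(1,\dots,1)$ and all large $d$, there is an instance with $1/2\le s\le2$ and $|\mathrm{Gap}|\ge1/(3\sqrt d)$.*

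The proof is in Appendix A.7.

*Remark 3. Comparison with [1].* Theorem 1 of [1] gives the limiting accuracy as $\Phi(a_j\rho\alpha/\xi)$, which can exceed the Bayes accuracy. When $\Delta_2\to0$, the correct limit is

$$\Phi\Big(a_j\rho\alpha\big/\sqrt{\xi^2+\rho^2\alpha^2}\Big).$$

The proof in [1] omits the test noise along $\theta$. That noise need not be close to Gaussian, so by (b), equation (1) is false without a further condition.

When $\sum_{i\in J}|u_i|^3=O(d^{-1/2})$, part (a) gives the optimal error $O(d^{-1/2})$ for every $n$. Since $e^{cn/d}/\sqrt n\ge\sqrt{2c/d}$, this is never of larger order than the error in (1). It is of smaller order whenever $n/d\to0$ or $n/d\to\infty$.

## 5 Conclusion

In this model, the probit line is exact in high dimension for two classes and becomes exact again as the number of classes grows. For an intermediate number of nearly orthogonal classes, models still share one curve. In all these regimes the trend is determined by the training and test distributions.

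### 5.1 Limitations

Our classifiers are linear, the test noise is isotropic, and the classes have nearly equal difficulty. Parts (b) and (c) of Proposition 1 require Gaussian training data. The dependence on $d$ in (3) is not optimized. The constants are not explicit, so we make no numerical claim for a particular $K$.

### 5.2 Future Research Directions

- *Class heterogeneity.* Which distributions of class difficulty preserve the line?
- *Learned representations.* Does Assumption 2 hold when the features are trained too?

## A Proofs of the Analyses

Constants $C,c$ may change from line to line and depend only on the parameters allowed in the result being proved. Put $\nu=1-r$ and $\bar b=1+b$, so that $\bar b\asymp\sqrt{\log K}$ for all $K\ge2$. The vector $g$ is standard Gaussian, and $\phi=\Phi'$.

### A.1 Gaussian Facts

The hazard rate $\phi/\bar\Phi$ is positive and increasing, and it lies in $[t,1+t]$ at $t\ge0$. Integrating it gives, for $t,x\ge0$,

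$$e^{-(1+t)x-x^2/2}\le\frac{\bar\Phi(t+x)}{\bar\Phi(t)}\le e^{-tx-x^2/2},\qquad\frac{\bar\Phi(t-x)}{\bar\Phi(t)}\le e^{(1+t)x}.\tag{5}$$

On $[t-1,\infty)$ the hazard rate is at least $(1+t)/C_0$, for an absolute constant $C_0$. Hence, for $t\ge0$ and $0\le x\le1/C_0$,

$$\bar\Phi(t+C_0x)\le e^{-(1+t)x}\bar\Phi(t),\qquad e^{(1+t)x}\bar\Phi(t)\le\bar\Phi(t-C_0x).\tag{6}$$

We use three classical results.

- *Neyman–Pearson.* For a Borel set $\Omega$ and a vector $v$, $\mathbb P(g+v\in\Omega)\le\Phi\big(q(\mathbb P(g\in\Omega))+\|v\|\big)$. The map $p\mapsto\Phi(q(p)+\|v\|)$ is increasing and concave.
- *Slepian [21].* For a centered Gaussian vector $Z$ with unit variances, $\mathbb P(Z_k\le t_k\text{ for all }k)$ does not decrease when the correlations increase entrywise.
- *Ehrhard [22].* For an open convex set $\Omega$, the map $v\mapsto q(\mathbb P(g+v\in\Omega))$ is concave.

It follows that $\Psi_K$ is increasing, concave and 1-Lipschitz. By symmetry, $\Psi_K(0)=-b$.

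### A.2 Accuracy under Gaussian Noise

For an array of margins $h=(h_{yk})_{y\ne k}$, define

$$E_y(h)=\{x:h_{yk}+\langle w_y-w_k,x\rangle>0\text{ for all }k\ne y\},\qquad P(h)=\frac1K\sum_y\mathbb P(\zeta\in E_y(h)\mid Y=y).$$

Define $P^g(h)$ in the same way with $g$ in place of $\zeta$. Then $\mathrm{Acc}_j=P(h)$ for $h_{yk}=\langle w_y-w_k,\mu_{j,y}\rangle$.

Call $(W,h)$ *$(m,\epsilon)$-regular* if $|\|w_y\|^2-1|\le\epsilon$ for all $y$, and:

- non-confusable pairs satisfy $|\langle w_y,w_k\rangle|\le\epsilon$ and $|h_{yk}-m|\le\epsilon\bar b$;
- confusable pairs satisfy $|\langle w_y,w_k\rangle|\le r+\epsilon$ and $h_{yk}\ge\nu m-\epsilon\bar b$.

**Lemma 1.** *Let $(W,h)$ be $(m,\epsilon)$-regular, with $K\ge C$, $0<\epsilon\bar b\le1$ and $0\le m\le(1+\nu/8)b$. Then*

$$|q(P^g(h))-(m-b)|\le C(1/b+\epsilon b).$$

*Proof.* Asymptotic notation refers to $K\to\infty$ and is uniform under the hypotheses. Note that $\epsilon=o(1)$. Put $e_y=w_y/\|w_y\|$ and $\alpha_{yk}=\langle w_y-w_k,e_y\rangle$. For non-confusable pairs, $\alpha_{yk}=1+O(\epsilon)$. For confusable pairs, $\alpha_{yk}$ is within $O(\epsilon)$ of $[\nu,2-\nu]$.

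*Lower bound.* Fix $y$, and let $G=\langle e_y,g\rangle$ and $T=m+G$. Then

$$h_{yk}+\langle w_y-w_k,g\rangle=h_{yk}+\alpha_{yk}G+N_k,$$

where $N_k$ is centered Gaussian, independent of $G$, with variance at most $1+\epsilon$. On $\{T\ge b\}$ we have $-\nu T/8\le G\le T$. Therefore

$$h_{yk}+\alpha_{yk}G\ge\begin{cases}(1-C\epsilon)T&\text{for non-confusable }k,\\(3\nu/4-C\epsilon)T&\text{for confusable }k.\end{cases}$$

Condition on such a value of $T$. A confusable class beats $y$ with probability at most $\bar\Phi(\nu b/\sqrt2)\le K^{-\nu^2/2+o(1)}$. There are at most $K^{\nu^2/4}$ of them, so together they contribute at most $p_*:=K^{-\nu^2/5}$.

The other classes contribute at most $K\bar\Phi((1-C_1\epsilon)T)$ for some constant $C_1$. Put $b'=b/(1-C_1\epsilon)$. For $T\ge b'$, this contribution is at most $e^{-b(T-b')/2}$, by (5) and $K\bar\Phi(b)=1$.

Let $\mathcal E$ be a standard exponential variable, and put $t=m-b'\in[-2b,\nu b/8]$. We have shown that

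$$P^g(h)\ge\mathbb E\big[(1-e^{-b(T-b')/2}-p_*)\mathbf 1\{T\ge b'\}\big]=\mathbb E\,\Phi(t-2\mathcal E/b)-p_*\Phi(t).$$

If $t\le0$, then (5) and Jensen's inequality give

$$P^g(h)\ge\Phi(t)\big(e^{-2(1+|t|)/b-4/b^2}-p_*\big)\ge\Phi(t)\,e^{-C(1+|t|)/b}.$$

The last step uses $|t|\le2b$ and $p_*=o(1/b)$.

If $t\ge0$, then $\bar\Phi(t)\ge K^{-\nu^2/64-o(1)}$, so $p_*\le\bar\Phi(t)/b$. Also $2(1+t)/b\le1/2$. By (5),

$$1-P^g(h)\le\bar\Phi(t)\Big(\frac1{1-2(1+t)/b}+\frac1b\Big)\le\bar\Phi(t)\,e^{C(1+t)/b}.$$

In both cases (6) gives $q(P^g(h))\ge t-C/b\ge m-b-C(1/b+\epsilon b)$.

*Upper bound.* Let $\Omega_y$ be the set of $x$ such that $\langle w_y-w_k,x\rangle>0$ for every $k\ne y$ not confusable with $y$. We first show that

$$\sum_y\mathbb P(g\in\Omega_y)\le2.\tag{7}$$

Put $Z_k=\langle w_k,g\rangle$. The events that $Z_y$ is the strict overall maximum are disjoint. So it suffices to prove that

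$$\mathbb P\big(g\in\Omega_y,\text{ and }Z_k\ge Z_y\text{ for some }k\text{ confusable with }y\big)=o(1/K).\tag{8}$$

Let $\gamma=\nu^2/4$. The inequality $2(1-\gamma)/(2-\nu)>1+\gamma$ is equivalent to $\nu>\nu^2-\nu^3/4$, which is true. Choose $\gamma<\gamma_1<\gamma_2$ with $2(1-\gamma_2)/(2-\nu)>1+\gamma$, and put $t_i=\sqrt{2(1-\gamma_i)\log K}$. We split the event in (8) according to whether $Z_y>t_2$.

If $Z_y>t_2$, then $Z_y+Z_k>2t_2$ for some confusable $k$. This has probability at most

$$K^\gamma\exp\big(-t_2^2/(2-\nu+2\epsilon)\big)=o(1/K).$$

For the other case, choose greedily an independent set $I\ni y$ of the graph with $|I|\ge K/(K^\gamma+1)$. If $g\in\Omega_y$ and $Z_y\le t_2$, then $\max_{k\in I}Z_k\le t_2$. Correlations within $I$ are at most $2\epsilon$. By Slepian's inequality, the probability is at most

$$\mathbb P\Big(\sqrt{2\epsilon}\,G_0+\sqrt{1-2\epsilon}\max_{1\le k\le|I|}G_k\le(1+\epsilon)t_2\Big)\le\bar\Phi\Big(c\sqrt{\tfrac{\log K}\epsilon}\Big)+\Phi(t_1)^{|I|}.$$

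The first term is $o(1/K)$ because $\epsilon=o(1)$. The second is at most $\exp(-K^{\gamma_1-\gamma-o(1)})$. This proves (8), and hence (7).

Now choose $m'=m+C\epsilon b$ so that $h_{yk}\le m'\alpha_{yk}$ for all non-confusable pairs. Then $g\in E_y(h)$ implies $g+m'e_y\in\Omega_y$. Apply the Neyman–Pearson bound to each $y$, and average using concavity and (7). This gives $P^g(h)\le\Phi(q(2/K)+m')$. By (6), $q(2/K)\le-b+C/b$. ∎

**Lemma 2.** *Let $K\ge2$, and suppose there are no confusable pairs. If $(W,h)$ is $(m,\epsilon)$-regular, $|m|\le A\sqrt{\log K}$ and $\epsilon\bar b\le c$, then*

$$|q(P^g(h))-\Psi_K(m)|\le C\epsilon\bar b.$$

*Proof.* For fixed $y$, the variables $\langle w_y-w_k,g\rangle$ have variances $2+O(\epsilon)$ and correlations $1/2+O(\epsilon)$. Compare them, by Slepian's inequality, with vectors whose correlations all equal $1/2\pm C\epsilon$. This places $P^g(h)$ between two numbers of the form

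$$p(v)=\mathbb P(vG_0+M\le m'),\qquad v=1+O(\epsilon),\quad m'=m+O(\epsilon\bar b).$$

Since $q(p(1))=\Psi_K(m')=\Psi_K(m)+O(\epsilon\bar b)$, it remains to control the dependence on $v$.

Let $E=\{vG_0+M\le m'\}$. Differentiating the density of $vG_0$ gives

$$vp'(v)=\mathbb E[(G_0^2-1)\mathbf 1_E]=-\mathbb E[(G_0^2-1)\mathbf 1_{E^c}].$$

Put $p_0=\min(p,1-p)$. On an event of probability $p_0$, Jensen's inequality and $\mathbb Ee^{G_0^2/4}=\sqrt2$ bound the conditional mean of $G_0^2$ by $4\log(\sqrt2/p_0)$. So for $v\in[1/2,2]$ we have $|p'|\le Cp_0(1+|q(p)|)^2$. Also $\phi(q(p))\ge cp_0(1+|q(p)|)$. Hence

$$|(q\circ p)'|\le C(1+|q\circ p|).$$

Since $|q(p(1))|\le b+|m'|\le C\bar b$, Grönwall's inequality gives $|q(p(v))-q(p(1))|\le C\epsilon\bar b$. ∎

### A.3 Replacing the Noise

Accuracies can be as small as $1/K$, so we need a comparison with multiplicative error. Adding a number to $h$ means adding it to every entry.

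**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\delta\le1/32$ be given by (3). For $H\ge1$, put $\omega=Ke^{-HL}$. Then for every $h$,*

$$P(h)\le e^{C\delta}\big(P^g(h+2H\delta)+2\omega\big),\qquad1-P(h)\ge e^{-C\delta}\big(1-P^g(h+2H\delta)\big)-2\omega.$$

*The same holds with $P$ and $P^g$ exchanged. The constant $C$ depends only on $B$.*

*Proof.* Fix $y$. Put $\beta=L/\delta$ and

$$V(x)=\sum_{k\ne y}\exp\big(-\beta(h_{yk}+H\delta+\langle w_y-w_k,x\rangle)\big),\qquad f=\frac1{1+V}.$$

On $E_y(h)$ we have $V\le\omega$. Outside $E_y(h+2H\delta)$ we have $V\ge e^{HL}$. Thus

$$\mathbf 1_{E_y(h)}-\omega\le f\le\mathbf 1_{E_y(h+2H\delta)}+\omega.\tag{9}$$

Let $\tau_i=2\beta\max_k|w_{k,i}|$. Assumption 2 gives $|w_{k,i}|\le|u_{k,i}|+\sigma$, so $\sum_i\tau_i^3\le32\delta\le1$. We have $|\partial_i^pV|\le\tau_i^pV$ for $p=1,2,3$. Direct differentiation then gives, for $F=f$ and for $F=1-f$,

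$$|\partial_i\log F|\le\tau_i,\qquad|\partial_i^3F|\le13\tau_i^3f(1-f)\le13\tau_i^3F.$$

Freeze all coordinates except the $i$th, and expand $F$ to second order at $x_i=0$. The first two moments of $\zeta_i$ and $g_i$ agree, so

$$|\mathbb EF(\zeta_i)-\mathbb EF(g_i)|\le\tfrac{13}6\tau_i^3F(0)\,\mathbb E\big[|\zeta_i|^3e^{|\zeta_i|}+|g_i|^3e^{|g_i|}\big]\le C\tau_i^3F(0).$$

Since $F(x_i)\ge F(0)e^{-|x_i|}$, Jensen's inequality shows that both expectations are at least $F(0)/e$. Their ratio therefore lies between $e^{-C\tau_i^3}$ and $e^{C\tau_i^3}$. Replacing the coordinates one at a time gives

$$e^{-C\delta}\le\frac{\mathbb EF(\zeta)}{\mathbb EF(g)}\le e^{C\delta}.$$

Combine this with (9) and average over $y$. ∎

### A.4 Proof of Theorem 1

Fix $j$. Let $m=\kappa a_j$ and $h_{yk}=\langle w_y-w_k,\mu_{j,y}\rangle$. Assumption 2 gives

$$|h_{yk}-\kappa\langle u_y-u_k,\mu_{j,y}\rangle|\le2\sigma\rho_*.\tag{10}$$

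*Step 1: (4) holds when $m\le m_0:=(1+\nu/8)b$.* By (10) and the two assumptions, $(W,h\pm2H\delta)$ is $(m,\epsilon)$-regular with $\epsilon\bar b=CH\Delta$. Put $P_\pm=P^g(h\pm2H\delta)$. Provided $H\Delta$ is small, Lemma 1 gives

$$q(P_\pm)=m-b+O(1/b+H\Delta).$$

For Gaussian test noise, $\delta=0$, and taking $H=1$ finishes the step.

Otherwise, note that $|q(P_\pm)|\le C\bar b$. Hence $\min(P_\pm,1-P_\pm)\ge K^{-C_2}$, where $C_2$ does not depend on $H$. Also $\delta\ge d^{-1/8}$, because $\sum_i|u_{1,i}|^3\ge d^{-1/2}$. Fix $H=C_2+2$, and then take the bound $c$ on $\Delta$ small enough. This choice gives

$$\omega\le\delta\min(P_\pm,1-P_\pm).$$

Lemma 3, applied at $h$ and, in its exchanged form, at $h-2H\delta$, yields

$$e^{-C\delta}P_-\le P(h)\le e^{C\delta}P_+,\qquad e^{-C\delta}(1-P_+)\le1-P(h)\le e^{C\delta}(1-P_-).$$

Apply (6) to whichever of $P_\pm$ and $1-P_\pm$ is smaller. We get

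$$q(P_-)-C\delta\le q(P(h))\le q(P_+)+C\delta,$$

which proves (4).

*Step 2: the accuracy hypothesis forces $m\le m_0$.* Suppose $m>m_0$. By (10), all margins are positive. Multiplying the means of test distribution $j$ by $m_0/m$ therefore does not increase the accuracy. It also preserves both assumptions, with $\kappa a_j$ replaced by $m_0$. Step 1 then gives $q(\mathrm{Acc}_j)\ge\nu b/16$. So $1-\mathrm{Acc}_j\le e^{-\nu^2b^2/512}<K^{-c}$ for small $c$, a contradiction.

The bound on $\mathrm{Gap}$ follows from (4), since $\kappa a_2=s\kappa a_1$. ∎

### A.5 Proof of Theorem 2

*(a)* Repeat Step 1 above with Lemma 2 in place of Lemma 1. Regularity follows from (10) for either sign of $\kappa$, since there are no confusable pairs. The bound $|q(P_\pm)|\le C\bar b$ still holds because $|\Psi_K(m)|\le b+|m|$.

*(b)* Put $D(m)=m-b-\Psi_K(m)$. This function is convex and nondecreasing, with $D(0)=0$. Hence $|D(m)|\le D(2b+1)$ for $|m|\le2b+1$.

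A union bound and (5) give

$$\mathbb P(M>b+v)\le e^{-bv-v^2/2},\qquad v\ge0.\tag{11}$$

With $t=b+1$, conditioning on $G_0$ gives

$$1-F_K(2b+1)\le\bar\Phi(t)+\int_0^\infty\phi(t-v)e^{-bv-v^2/2}\,dv=\bar\Phi(t)+\phi(t)\int_0^\infty e^{v-v^2}\,dv\le Cb\,\bar\Phi(t).$$

By (6), $D(2b+1)\le C(\log b)/b$. Together with (a), this shows that for $m=\kappa a_j$,

$$|q(\mathrm{Acc}_j)+b-m|\le C\big((\log b)/b+\Delta\big)\qquad\text{whenever }|m|\le2b+1.\tag{12}$$

If $m>2b+1$, all margins are positive. Shrinking the test means as in Step 2 and applying (12) gives $q(\mathrm{Acc}_j)>b$. If $m<-(2b+1)$, all margins are negative, so shrinking does not decrease the accuracy, and (12) gives $q(\mathrm{Acc}_j)<-b$. The hypothesis excludes both cases. So (12) holds for both $j$, which proves (b). ∎

### A.6 Proof of Theorem 3

We use the following fact. If $f$ is concave on $[0,x]$, $f(0)=0$, and $f$ is not linear there, then $f(sx)>sf(x)$.

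*(a)* The function $\Psi_K$ is concave and real analytic. If it were affine on an interval, it would be affine everywhere, and $M-G_0$ would be Gaussian. Dividing characteristic functions, $M$ would then be Gaussian. This is impossible for $K\ge3$, because as $t\to\infty$,

$$-\log\mathbb P(M>t)\sim t^2/2,\qquad-\log\mathbb P(M<-t)\sim(K-1)t^2/2.$$

*(b)* Let $U=b(M-b)$. The hazard bounds give $K\bar\Phi(b+v/b)\to e^{-v}$ for each real $v$. So $U$ converges in law to $-\log\mathcal E$, where $\mathcal E$ is standard exponential.

We need uniform integrability. By (11), $\mathbb P(U>v)\le e^{-v}$ for $v\ge0$. For $0\le v\le b^2$, (5) gives $K\bar\Phi(b-v/b)\ge e^{v/2}$, so $\mathbb P(U\le-v)\le\exp(-e^{v/2}/2)$. Finally, for fixed $p>0$,

$$\mathbb E[e^{-pU};\,M<0]\le2^{-(K-2)}e^{pb^2+p^2b^2/2}\to0.$$

Thus $\mathbb Ee^{pU}$ stays bounded for every fixed real $p<1$.

Let $x\ne1$ and $t=|1-x|b$. For $x<1$ we have $F_K(xb)=\mathbb E\bar\Phi(t+U/b)$. For $x>1$ we have $1-F_K(xb)=\mathbb E\bar\Phi(t-U/b)$. The hazard bounds give

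$$\bar\Phi(t+v/b)/\bar\Phi(t)\to e^{-|1-x|v},\tag{13}$$

locally uniformly in $v$. By (5), the integrands divided by $\bar\Phi(t)$ are at most $e^{2U_-}$ and $e^{(x-1+o(1))U_+}$ respectively, where $U_\pm$ are the positive and negative parts of $U$. They are uniformly integrable, since $x<2$. In both cases the expectation divided by $\bar\Phi(t)$ tends to $\mathbb E\,\mathcal E^{1-x}=\Gamma(2-x)$. Inverting with (13) gives

$$\Psi_K(xb)=(x-1)b+\frac{\psi(x)+o(1)}b.\tag{14}$$

For $x=1$, (14) follows from $F_K(b)=\mathbb E\Phi(-U/b)$ and $-\mathbb EU\to\Gamma'(1)=\psi(1)$.

This proves the stated limit. It is positive because $\psi(0)=0$ and

$$\psi(x)=\int_0^1(\Gamma'/\Gamma)\big(1+(1-x)v\big)\,dv$$

is strictly concave, as the digamma function is.

*(c)* A union bound gives $1-F_K(xb)\le K\bar\Phi(xb/\sqrt2)$. Conversely, since $K\bar\Phi(xb/2)\le1$,

$$1-F_K(xb)\ge\mathbb P(G_0\le-xb/2)\,\mathbb P(M>xb/2)\ge cK\bar\Phi(xb/2)^2.$$

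Both bounds equal $K^{1-x^2/2+o(1)}$. So $(\Psi_K(xb)+b)/b$ tends to $1+\sqrt{x^2/2-1}$ for $x>2$. By Appendix A.5, it tends to $x$ for $0\le x\le2$. The limit function is concave, and it is not linear on $[0,x]$ when $x>2$. ∎

### A.7 Proof of Theorem 4

*(a)* After rescaling, the classifier is $w=\kappa u+\sqrt{(1-\kappa^2)/d}\,z$ and the test mean is $\mu=\rho_j\theta_j/\|\theta_j\|$. Put

$$N=\langle w,\mu\rangle-\kappa a_j,\qquad V=\|w\|^2-1.$$

Both have mean zero. For independent centered variables, the von Bahr–Esseen inequality [23] states that $\mathbb E|\sum X_i|^{3/2}\le2\sum\mathbb E|X_i|^{3/2}$. Apply it to $z_i^2-1$, and bound the terms that are linear in $z$ through their variances. This gives

$$\mathbb E|N|^{3/2}+\mathbb E|V|^{3/2}\le Cd^{-1/2}.$$

Let $\mathrm{Acc}_j(w)$ be the accuracy given $w$. Suppose $|V|\le1/2$. Conditionally on $Y$, the Berry–Esseen theorem gives

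$$\Big|\mathrm{Acc}_j(w)-\Phi\Big(\frac{\kappa a_j+N}{\sqrt{1+V}}\Big)\Big|\le C\sum_{i\in J}|w_i|^3.$$

Gaussian summands do not contribute, because each can be split into arbitrarily many independent pieces. Taylor expansion now gives

$$\big|\mathrm{Acc}_j(w)-\Phi(\kappa a_j)-\phi(\kappa a_j)(N-\kappa a_jV/2)\big|\le C\Big(\sum_{i\in J}|w_i|^3+|N|^{3/2}+|V|^{3/2}\Big)$$

when $|N|,|V|\le1/2$. The inequality also holds otherwise, since its left side is at most $1+C(|N|+|V|)$. Taking expectations gives $|\overline{\mathrm{Acc}}_j-\Phi(\kappa a_j)|\le C\Delta_2$. As $|\kappa a_j|\le\rho_*$ and $\Delta_2\le c$, applying $q$ costs only a constant factor.

*(b)* Sufficiency follows from (a) and $\sum_{i\in J}|u_i|^3\le\max_{i\in J}|u_i|$.

For necessity, pass to a subsequence with indices $i\in J$ such that $|u_i|\to v>0$. Let $\kappa_0\in(0,1)$ be the limit of $\kappa$. Take $\theta_1=\theta_2=\theta$. Make $\zeta_i$ a uniform sign, and make all other noise Gaussian. Then $\overline{\mathrm{Acc}}_j\to F(\kappa_0\rho_j)$, where $F$ is the distribution function of

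$$\kappa_0v\,\zeta_i+\sqrt{1-\kappa_0^2v^2}\,G_0.$$

If $\mathrm{Gap}\to0$ for all $\rho_1,\rho_2\in(0,\rho_*]$, then $q(F(x))/x$ is constant on an interval. By analyticity, $F$ is Gaussian. But its characteristic function contains the factor $\cos(\kappa_0vt)$ and so has zeros, a contradiction.

*(c)* Take $\theta_1=\theta_2=\theta$, and let the entries of $\zeta$ be uniform signs. The atoms of $\langle u,\zeta\rangle$ are $2/\sqrt d$ apart. Choose non-atoms $\rho_1,\rho_2,\rho_2'\in[\rho_*/2,\rho_*]$ such that $\rho_2'-\rho_2=d^{-1/2}$ and no atom lies between $\rho_2$ and $\rho_2'$.

As $n\to\infty$ with $d$ fixed, the accuracies for $\rho_2$ and $\rho_2'$ have the same limit. So the two limiting gaps differ by $q(\overline{\mathrm{Acc}}_1)/(\rho_1\sqrt d)$, which is $(1+O(d^{-1/2}))/\sqrt d$ by (a). For large $d$ and then large $n$, one of the two gaps has absolute value at least $1/(3\sqrt d)$. ∎

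### A.8 Proof of Proposition 1

*(a)* Rescale to $w_k=\kappa u_k+\sqrt{(1-\kappa^2)/d}\,z_k$. Since $\sigma\le1$, we have $L\le d$. By the inequalities of Hoeffding and Bernstein and a union bound, with the required probability,

$$|\langle z_k,x\rangle|\le C\sqrt L\,\|x\|,\qquad|\langle z_k,z_l\rangle-d\,\mathbf 1\{k=l\}|\le C\sqrt{dL}.$$

Here $x$ ranges over the $u_l$, the test means and the coordinate vectors. Expanding the inner products gives Assumption 2.

*(b)* Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and $V=W\Pi/R$, with columns $v_k$. Consider the reflection in $(u_k-u_l)^\perp$. Applying it to the data and exchanging the labels $k,l$ preserves the law of the data. Equivariance has two consequences.

First, $\mathbb EV^\top V$ is invariant under permutations of the classes and annihilates $\mathbf 1$. By the choice of $R$, it equals $\Pi$.

Second, the reflection negates $\mathbb E(v_k-v_l)$, so this vector equals $\kappa_{kl}(u_k-u_l)$ for a scalar $\kappa_{kl}$. Summing around triples of classes shows that all $\kappa_{kl}$ have a common value $\kappa$. Jensen's inequality gives $|\kappa|\le1$. Since $\sum_kv_k=0$, we get $\mathbb Ev_k=\kappa(u_k-\bar u)$, where $\bar u=K^{-1}\sum_ku_k$.

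Take $g$ independent of the data, and replace $W$ by the equivalent classifier

$$w_k=v_k+\kappa\bar u+\sqrt{\frac{1-\kappa^2}{Kd}}\;g.$$

Then $\mathbb Ew_k=\kappa u_k$ and $\mathbb E\langle w_k,w_l\rangle=\mathbf 1\{k=l\}$. Each $w_k$ is a $\tau$-Lipschitz function of a standard Gaussian vector, where $\tau=\mathrm{Lip}/R+d^{-1/2}$.

A real $\tau$-Lipschitz function $f$ of such a vector satisfies $\mathrm{Var}f\le\tau^2$ and $\mathbb P(|f-\mathbb Ef|>t\tau)\le2e^{-t^2/2}$. So with the required probability, for all $k\ne l$ and all $x$ in Assumption 2,

$$\|w_k\|=1+O(\tau\sqrt L),\quad\|w_k-w_l\|=\sqrt2+O(\tau\sqrt L),\quad|\langle w_k-\kappa u_k,x\rangle|\le C\tau\sqrt L\,\|x\|.$$

Polarization gives the bound on the inner products.

*(c)* The minimizer is unique, and hence equivariant. By (b), it suffices to bound $\mathrm{Lip}/R$.

Let $N=nK$, and let $X\in\mathbb R^{N\times d}$ be the data matrix. Let the rows of $Q\in\mathbb R^{N\times K}$ be the gradients of the $N$ losses with respect to their logits. Each row has norm at most $\sqrt2$ and sums to zero. Stationarity reads

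$$\lambda W+X^\top Q/N=0,$$

so $W=W\Pi$. Comparing the objective with its value at zero gives $\|W\|_F^2\le2\log K/\lambda$.

Let $\mathcal D$ be the block-diagonal Hessian of the losses, so that $0\preceq\mathcal D\preceq I$. Put $\mathcal B=\mathcal D^{1/2}X/\sqrt N$, an operator on $d\times K$ matrices. By the implicit function theorem, the derivative $\dot W$ in a direction $\dot X$ satisfies

$$(\lambda+\mathcal B^*\mathcal B)\dot W=-\dot X^\top Q/N-\mathcal B^*\mathcal D^{1/2}(\dot XW)/\sqrt N.$$

Since $\|(\lambda+\mathcal B^*\mathcal B)^{-1}\mathcal B^*\|\le1/(2\sqrt\lambda)$, we obtain

$$\mathrm{Lip}\le\frac{\sqrt2}{\lambda\sqrt N}+\frac{\sqrt{2\log K/\lambda}}{2\sqrt{\lambda N}}\le\frac{C\sqrt{\log K}}{\lambda\sqrt N}.$$

It remains to bound $R$ from below. Let $\bar X\in\mathbb R^{d\times K}$ contain the empirical class means. The gradient of the objective at zero is $-\bar X\Pi/K$, and the gradient is $(\lambda+\|X\|^2/N)$-Lipschitz. Therefore

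$$\|W\|_F\ge\frac{\|\bar X\Pi\|_F}{K(\lambda+\|X\|^2/N)}.$$

The variable $n\|\bar X\Pi\|_F^2$ is noncentral chi-square with $d(K-1)$ degrees of freedom, so it exceeds $cdK$ with probability at least $3/4$. Also $\mathbb E\|X\|\le\rho\sqrt n+\sqrt N+\sqrt d$, so $\|X\|^2/N\le CS$ with probability at least $3/4$. Since $(K-1)R^2=\mathbb E\|W\|_F^2$, it follows that

$$R\ge\frac c{\lambda+S}\sqrt{\frac d{NK}},\qquad\frac{\mathrm{Lip}}R\le C\Big(1+\frac S\lambda\Big)\sqrt{\frac{K\log K}d}.$$

Substituting into (b) completes the proof. ∎
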